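\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ht}{\mathcal{H}_{\tau}}
\newcommand{\dbf}{\mathit{dbf}}
\newcommand{\MOD}{\mathit{MOD}}
\newcommand{\CO}{\mathit{CO}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of a Corrected Demand-based Test for Mixed-Criticality Sporadic Tasks on One Processor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Easwaran's test for dual-criticality, constrained deadline sporadic tasks under EDF with tightened deadlines bounds the demand before and after the criticality switch together. We show that the test as published is unsafe: it accepts a four-task system that misses a deadline. We correct one term, and prove the corrected test for every such system that is schedulable in low-criticality behaviors, with an explicit bound on the interval length that is finite when both utilizations are below one. The proof takes two lemmas, one that selects an interval and one that counts jobs in it, and needs no worst-case release pattern. The correction vanishes if every task with a tightened deadline has a high-criticality execution time at least twice its low-criticality one. The same proof therefore establishes the published inequality under this condition, in which the factor two cannot be lowered. The corrected test still strictly dominates that of Ekberg and Yi.
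\end{abstract}

\section{Introduction}
\label{sec:introduction}

In Vestal's model of mixed-criticality systems~\cite{Ves07}, a critical task has both an optimistic and a conservative worst-case execution time (WCET). All deadlines matter while the optimistic values hold, and only the critical ones matter afterwards. A common way to schedule such tasks is Earliest Deadline First (EDF), with the deadlines of critical tasks tightened until the first overrun~\cite{BBA12}.

Ekberg and Yi~\cite{EkYi12} analyzed this scheduler by bounding the demand on each side of the overrun separately. Easwaran~\cite{Eas13} obtained a less pessimistic test by bounding the two sides together. His main theorem (Theorem~2 of~\cite{Eas13}) says that this test is sufficient for schedulability, and his Theorem~3 says that it dominates the earlier test. Sufficiency is derived from a minimal set of jobs through nine lemmas, which describe the release patterns of maximum demand and then divide that demand between the two sides.

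Analysis across the switch was also studied by Zhang \emph{et al.}~\cite{ZGD14}. Gu \emph{et al.}~\cite{GEP15} extended Easwaran's approach to systems of components, and Gu and Easwaran~\cite{GuEa17} to more than two criticality levels. Both extensions again proceed by identifying worst-case release patterns.

\textbf{Contributions.} We give a proof that avoids these patterns. It cannot establish Theorem~2 of~\cite{Eas13} in its full stated generality, because that statement is false. For dual-criticality constrained deadline systems that are schedulable in the absence of overruns, we prove the following.
\begin{enumerate}
\item With one term replaced by a maximum of two terms, the test is sufficient for all such systems (Theorem~\ref{thm:main}). We specify the interval lengths to be checked; they are bounded if both utilizations are below one.
\item The published inequality, checked over the same lengths, is sufficient if each task with a tightened deadline has a conservative WCET at least twice its optimistic WCET (Corollary~\ref{cor:published}). The WCET ranges in the simulations of~\cite{Eas13} satisfy this condition.
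\item Both versions strictly dominate the test of Ekberg and Yi (Theorem~\ref{thm:dominance} and Example~\ref{ex:strict}).
\item The second statement fails if two is replaced by any smaller constant (Theorem~\ref{thm:counter}).
\end{enumerate}

Several ingredients come from earlier work. Looking back from a deadline miss to the start of a busy interval is the classical EDF argument~\cite{BMR90}. The bound on the pending work of a carry-over job is due to Ekberg and Yi~\cite{EkYi12}, and we reprove it. The demand formulas are Easwaran's. A maximum of two per-task bounds, like the one in our correction, already appears in Gu \emph{et al.}~\cite[Lemma~4 and Eq.~(6)]{GEP15}, although we know of no earlier observation that the test is unsafe without it.

The simplification comes from two choices. We measure the work that is actually pending at one instant, and classify each task only by whether it has urgent work left there. We also take that instant to be the start of the last stretch of urgent work before the miss, which need not be the instant of the switch. The case distinctions of the test then follow from one inequality.

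\section{System Model}
\label{sec:model}

A task system $\tau$ runs on one preemptive processor. Task $\tau_i$ has minimum separation $T_i$, real deadline $D_i$, tightened deadline $D_i^L$, and WCETs $C_i^L \le C_i^H$, where
\[
0 < C_i^L \le D_i^L \le D_i \le T_i .
\]
Each task has low ($LC$) or high ($HC$) criticality, and $\Ht \neq \emptyset$ is the set of $HC$ tasks. An $LC$ task has $D_i^L = D_i$ and $C_i^H = C_i^L$. A job of $\tau_i$ released at $r$ needs at most $C_i^H$ units of work. Its tightened deadline is $r + D_i^L$ and its real deadline is $r + D_i$.

\textbf{Scheduling strategy}: Initially EDF orders all jobs by tightened deadline. The \emph{switch} is the first instant at which an $HC$ job has received $C_i^L$ units without finishing. From then on $LC$ jobs are discarded, and EDF orders $HC$ jobs by real deadline. Ties are broken arbitrarily. A run without a switch is an \emph{$LC$ behavior}. We call $\tau$ \emph{$LC$-schedulable} if all tightened deadlines are met in all $LC$ behaviors, and \emph{$HC$-schedulable} if $HC$ jobs meet their real deadlines in all runs. As in~\cite{EkYi12,Eas13}, tests for the second property presuppose the first.

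We write $G_i = D_i - D_i^L$, $\Delta_i = C_i^H - C_i^L$ and $\MOD(t,T_i) = t - \lfloor t/T_i \rfloor T_i$. For $t \ge 0$, let
\begin{align*}
n_i(t) &= \lfloor (t - D_i)/T_i \rfloor + 1, \\
\dbf_i^L(t) &= \left( \lfloor (t - D_i^L)/T_i \rfloor + 1 \right) C_i^L, \\
\CO_i(t) &= \min \{ C_i^L,\ \MOD(t,T_i) - G_i \}.
\end{align*}
At most $n_i(t)$ jobs of $\tau_i$ have both release and real deadline in $[0,t]$. Likewise, $\dbf_i^L(t)$ bounds the work before the switch of the jobs with release and tightened deadline in $[0,t]$.

Finally, let $U^L = \sum_{\tau} C_i^L/T_i$ and $U^H = \sum_{\Ht} C_i^H/T_i$. Set
\begin{equation}
t_{MAX} = \frac{\sum_{\tau} C_i^L}{1 - U^L} + \frac{\sum_{\Ht} C_i^H}{1 - U^H}
\label{eq:tmax}
\end{equation}
if both utilizations are below $1$, and $t_{MAX} = \infty$ otherwise.\footnote{For $t_{MAX}$, \cite{Eas13} refers to~\cite{BMR90}, which treats systems without a switch. The usual bound $\frac{U}{1-U}\max_i (T_i - D_i)$ does not carry over. It is $0$ for an $HC$ task with $T_i = D_i = D_i^L = 4$ and WCETs $1, 3$, together with an $LC$ task with $T_i = D_i = 3$ and WCET $2$. Yet if these are released together, the $HC$ job can finish at time $5$. We therefore fix a value and prove it adequate. Any larger value will also do.}

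\section{Schedulability Tests}
\label{sec:tests}

\subsection{Existing schedulability tests}
\label{sec:existing}

$LC$-schedulability is decided by the classical demand criterion.

\begin{proposition}[From~\cite{BMR90}]
\label{prop:lc}
$\tau$ is $LC$-schedulable if and only if $\sum_{\tau} \dbf_i^L(t) \le t$ for all $t \ge 0$.
\end{proposition}

The test of Ekberg and Yi, in the form used in~\cite{Eas13}, requires for all $0 \le t \le t_{MAX}$ that
\begin{equation}
\sum_{\Ht} n_i(t) C_i^H + \sum_{\mathcal{S}(t)} \left( \CO_i(t) + \Delta_i \right) \le t,
\label{eq:ey}
\end{equation}
where $\mathcal{S}(t)$ is the set of $HC$ tasks with $G_i < \MOD(t,T_i) < D_i$.

Easwaran's test considers pairs $0 \le t_1 < t_2$. Put $\ell = t_2 - t_1$. Let $\B$ be the set of $HC$ tasks with $\ell > G_i$, and let $\A$ contain all other tasks. For $\tau_i \in \B$, set $c_i = 1$ if
\[
G_i < \MOD(\ell,T_i) < D_i \quad \text{and} \quad \lfloor \ell/T_i \rfloor T_i + D_i \le t_2,
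\]
and $c_i = 0$ otherwise. In the terms of~\cite{Eas13}, $\A$ consists of the $LC$ tasks and case~1, while $c_i = 1$ is case~2 and $c_i = 0$ is case~3.

For any task, let $\dbf_i^{UN} = \min \{ C_i^L, \MOD(t_1,T_i) \}$ if
\[
\MOD(t_1,T_i) < D_i^L \quad \text{and} \quad \lfloor t_1/T_i \rfloor T_i + D_i^L \le t_2,
\]
and $\dbf_i^{UN} = 0$ otherwise. Define $u_i$ for all tasks, and $q_i$ and $w_i$ for tasks in $\B$, by
\begin{align*}
u_i &= \dbf_i^L(t_1) + \dbf_i^{UN}, \\
q_i &= n_i(\ell) C_i^H + c_i \left( \CO_i(\ell) + \Delta_i \right), \\
w_i &= \max \{ n_i(t_2), n_i(\ell) + 1 \} C_i^L + \left( n_i(\ell) + c_i \right) \Delta_i .
\end{align*}
Let $Q = \sum_{\B} q_i$, and let
\[
A = \sum_{\A} \dbf_i^L(t_1) + \min \Big\{ \max_{\A} D_i^L,\ \sum_{\A} \dbf_i^{UN} \Big\},
\]
with $A = 0$ if $\A$ is empty. The inequality in Theorem~2 of~\cite{Eas13} is $\min \{ t_1, P \} + Q \le t_2$, where $P = A + \sum_{\B} p_i$ and
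\[
p_i = \max \{ 0, n_i(t_2) - n_i(\ell) - 1 \} C_i^L + C_i^L - c_i \CO_i(\ell).
\]
Since $p_i + q_i = w_i$, it can be written as
\begin{equation}
\min \Big\{ t_1 + Q,\ A + \sum_{\B} w_i \Big\} \le t_2 .
\label{eq:published}
\end{equation}
It is required of all \emph{admissible} pairs, meaning those with $t_2 \le t_{MAX}$ and $0 \le t_1 < t_2 - \min_{\Ht} G_i$.

We note three bounds for later use:
\begin{equation}
\begin{gathered}
u_i \le \dbf_i^L(t_2), \qquad q_i \le \lceil \ell/T_i \rceil C_i^H, \\
n_i(\ell) + c_i \le n_i(t_2).
\end{gathered}
\label{eq:easy}
\end{equation}
The first holds because $\dbf_i^{UN} > 0$ only when $\dbf_i^L$ has a step in $(t_1,t_2]$. The others hold because $n_i(\ell) \le \min\{\lceil \ell/T_i \rceil, n_i(t_2)\}$, and when $c_i = 1$ we have $n_i(\ell) = \lfloor \ell/T_i \rfloor$, which is smaller than both $\lceil \ell/T_i \rceil$ and $n_i(t_2)$.

\subsection{Corrected schedulability test}
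\label{sec:corrected}

We first locate the interval responsible for a deadline miss.

\begin{lemma}
\label{lem:interval}
Suppose $\tau$ is $LC$-schedulable and an $HC$ job misses its real deadline in some run. For a suitable origin of time, there are instants $0 \le t_1 < t_2$ and a set $\K$ of $HC$ jobs with the following properties.
\begin{enumerate}
\item[(a)] The processor is busy throughout $[0,t_1)$, and the switch does not occur in this interval or before it if it is nonempty. Every job executing in it has its release and tightened deadline in $[0,t_2]$.
\item[(b)] Every job in $\K$ has its release and real deadline in $[0,t_2]$, and has a tightened deadline $v > t_1$. If its task is $\tau_i$, its remaining work at $t_1$ is at most $\min \{ C_i^L, v - t_1 \} + \Delta_i$.
\item[(c)] The total remaining work of $\K$ at $t_1$ exceeds $t_2 - t_1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
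Let $t_2$ be the earliest real deadline missed by an $HC$ job, and let $s$ be the instant of the switch. Call an $HC$ job \emph{urgent} if its real deadline is at most $t_2$. Let $[t_1,t_2)$ be the longest interval ending at $t_2$, a priori possibly empty, throughout which urgent jobs execute. Let $\K$ be the set of urgent jobs not finished by $t_1$, including those released later. These jobs fill $[t_1,t_2)$ and one of them is still unfinished at $t_2$, which gives~(c).

If $t_1 > s$, then EDF uses real deadlines just before $t_1$ and is not running an urgent job, so none is pending. Take $t_1$ as the origin. If $t_1 \le s$, take as the origin the start of the longest interval ending at $t_1$ throughout which jobs with tightened deadline at most $t_2$ execute. Just before the origin, EDF uses tightened deadlines and is not running such a job, so none is pending. In both cases (a) holds, and no job of $\K$ is released before $0$.

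It remains to bound the work of a job in $\K$. If it is released at or after $t_1$, then $v - t_1 \ge C_i^L > 0$ and the claimed bound is just $C_i^H$. Otherwise $t_1 \le s$, and the job has received some amount $e \le C_i^L$ by $t_1$. In fact $e < C_i^L$. Equality would mean that this urgent job causes the switch at $t_1$ and so executes just before $t_1$, contrary to the choice of $t_1$.

The schedule before $t_1$ is also the beginning of an $LC$ behavior in which every job unfinished at $t_1$ needs exactly its $LC$ WCET. Our job meets its tightened deadline in that behavior, so $0 < C_i^L - e \le v - t_1$. Its remaining work in the actual run is at most $(C_i^L - e) + \Delta_i$, which proves~(b). Finally, $\K$ is nonempty, so $t_1 < v \le t_2$.
\end{IEEEproof}

With this choice of $t_1$, $t_2$ and $\K$, let $x_i$ be the execution of $\tau_i$ in $[0,t_1)$, and let $y_i$ be the remaining work at $t_1$ of its jobs in $\K$. By (a) and (c),
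\begin{equation}
\sum_{\tau} x_i = t_1 \quad \text{and} \quad \sum_{\tau} y_i > \ell .
\label{eq:overload}
\end{equation}

\begin{lemma}
\label{lem:count}
\begin{enumerate}
\item[(i)] $x_i \le u_i$ for every task, and $\sum_{\A} x_i \le A$.
\item[(ii)] If $\tau_i$ has a job in $\K$, then $\tau_i \in \B$, $y_i \le q_i$ and $x_i + y_i \le w_i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Number the jobs of $\tau_i$ released from time $0$ onwards as $0, 1, \ldots$, and let $m = \lfloor t_1/T_i \rfloor$. Job $j$ is released no earlier than $jT_i$. So only jobs $0, \ldots, m$ execute in $[0,t_1)$, each for at most $C_i^L$. If $\MOD(t_1,T_i) \ge D_i^L$, then $\dbf_i^L(t_1) = (m+1) C_i^L$ covers them all. Otherwise $\dbf_i^L(t_1) = m C_i^L$ covers all but job $m$. That job executes for at most $\min \{ C_i^L, t_1 - mT_i \}$, and by (a) only if $mT_i + D_i^L \le t_2$, so $\dbf_i^{UN}$ covers it. Hence $x_i \le u_i$.

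Among the jobs of tasks in $\A$, those with tightened deadline at most $t_1$ contribute at most $\sum_{\A} \dbf_i^L(t_1)$. The others are released after $t_1 - \max_{\A} D_i^L$, so together they contribute at most $\max_{\A} D_i^L$. Combined with $x_i \le u_i$, this gives $\sum_{\A} x_i \le A$.

(ii) Let $\tau_i$ have $k \ge 1$ jobs in $\K$. Let the first have release $r \ge 0$ and tightened deadline $v = r + D_i^L$. The last is due by $t_2$, so $r + (k-1)T_i + D_i \le t_2$. With $z = \ell - (k-1)T_i$, this and (b) give
\begin{equation}
0 < v - t_1 \le z - G_i .
\label{eq:key}
\end{equation}
Thus $\ell \ge z > G_i$, and $\tau_i \in \B$.

If $z \ge D_i$, then $k \le n_i(\ell)$ and $y_i \le k C_i^H \le q_i$. If $z < D_i$, then $z = \MOD(\ell,T_i)$ and $k - 1 = \lfloor \ell/T_i \rfloor = n_i(\ell)$, so $c_i = 1$. By (b) and~\eqref{eq:key}, the first job contributes at most $\CO_i(\ell) + \Delta_i$ to $y_i$. Each other job contributes at most $C_i^H$, so again $y_i \le q_i$. In both cases $k \le n_i(\ell) + c_i$.

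A job of $\tau_i$ that follows the first one in $\K$ is released no earlier than $r + T_i \ge v > t_1$, and adds nothing to $x_i$. So every job counted in $x_i + y_i$ has its release and real deadline in $[0,t_2]$, and there are at most $n_i(t_2)$ of them. Each contributes at most $C_i^L$, with up to $\Delta_i$ more for those in $\K$. Hence $x_i + y_i \le n_i(t_2) C_i^L + k \Delta_i \le w_i$.
\end{IEEEproof}

A task in $\B$ is thus bounded by $w_i$ if it has a job in $\K$, and by $u_i$ if it has none. The corrected test allows for both possibilities.

\begin{theorem}
\label{thm:main}
An $LC$-schedulable task system $\tau$ is $HC$-schedulable if every admissible pair satisfies
\begin{equation}
\min \Big\{ t_1 + Q,\ A + \sum_{\B} \max \{ u_i, w_i \} \Big\} \le t_2 .
\label{eq:corrected}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Suppose an $HC$ job misses its real deadline, and take the pair given by Lemma~\ref{lem:interval}. By Lemma~\ref{lem:count}, both arguments of the minimum are at least $\sum_{\tau} (x_i + y_i)$, which exceeds $t_2$ by~\eqref{eq:overload}. So~\eqref{eq:corrected} fails.

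This pair is admissible. Indeed $\K \ne \emptyset$ gives $\B \ne \emptyset$, that is, $\ell > \min_{\Ht} G_i$. Also, $x_i \le (t_1/T_i + 1) C_i^L$ and $y_i \le (\ell/T_i + 1) C_i^H$, so~\eqref{eq:overload} gives
\[
t_1 \le U^L t_1 + \sum_{\tau} C_i^L \quad \text{and} \quad \ell < U^H \ell + \sum_{\Ht} C_i^H .
\]
Hence $t_2 = t_1 + \ell \le t_{MAX}$.
\end{IEEEproof}

\begin{corollary}
\label{cor:published}
Let $\tau$ be $LC$-schedulable, and let every $HC$ task have $D_i^L = D_i$ or $C_i^H \ge 2 C_i^L$. Then $\tau$ is $HC$-schedulable if every admissible pair satisfies the published inequality~\eqref{eq:published}.
\end{corollary}
\begin{IEEEproof}
It suffices to show $u_i \le w_i$ for $\tau_i \in \B$. If $D_i^L = D_i$, then $u_i \le \dbf_i^L(t_2) = n_i(t_2) C_i^L \le w_i$. Otherwise $\Delta_i \ge C_i^L$, and we use
\[
u_i \le \dbf_i^L(t_2) \le (n_i(t_2) + 1) C_i^L .
\]
The right side is at most $w_i$ if $n_i(\ell) + c_i \ge 1$. If $n_i(\ell) = c_i = 0$, then $G_i < \ell < D_i$, so $c_i = 0$ forces $t_2 < D_i$. The right side is then $C_i^L = w_i$.
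\end{IEEEproof}

\subsection{Test properties}
\label{sec:properties}

The dominance result of~\cite{Eas13} survives the correction in full, for the reason given there: it involves only the first argument of the minimum.

\begin{theorem}
\label{thm:dominance}
If~\eqref{eq:ey} holds for all $0 \le t \le t_{MAX}$, then every admissible pair satisfies both~\eqref{eq:published} and~\eqref{eq:corrected}.
\end{theorem}
\begin{IEEEproof}
Since $c_i = 1$ implies $\tau_i \in \mathcal{S}(\ell)$, the sum $Q$ is at most the left side of~\eqref{eq:ey} at $t = \ell$. Thus $t_1 + Q \le t_2$.
\end{IEEEproof}

Easwaran's example shows that the dominance remains strict.

\begin{example}
\label{ex:strict}
Let $\tau_1$ be an $HC$ task with $T_1 = 6$, $D_1 = D_1^L = 4$ and WCETs $1, 2$. Let $\tau_2$ be an $LC$ task with $T_2 = 7$, $D_2 = 5$ and WCET $1$. The system is $LC$-schedulable, since $\sum \dbf_i^L(t) \le t/4 + t/5$. The left side of~\eqref{eq:ey} is $2$ at $t = 1$, so that test fails.

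No deadline is tightened, so~\eqref{eq:published} and~\eqref{eq:corrected} coincide. If $t_2 < 4$, then $Q = 0$. If $t_2 \ge 4$, then by~\eqref{eq:easy},
\[
A + w_1 \le n_2(t_2) + 2 n_1(t_2) + 1 \le \frac{t_2 + 2}{7} + \frac{t_2 + 2}{3} + 1 \le t_2 .
\]
So both inequalities hold for every pair.
\end{example}

\textbf{Test complexity.} If parameters, release times and execution times are integers, then so are the instants in Lemma~\ref{lem:interval}, and only integer pairs need checking. Each pair takes $O(|\tau|)$ arithmetic operations, with or without the correction. By~\eqref{eq:tmax}, the test is then pseudo-polynomial when $U^L$ and $U^H$ are bounded by a constant below $1$.

\section{Necessity of the Correction}
\label{sec:counter}

A job can execute before $t_1$ because its tightened deadline is at most $t_2$, even though its real deadline is later than $t_2$. Lemma~4 of~\cite{Eas13} does not count such a job. The following systems show that the omission affects the test itself.

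For $0 < \eps < 1/2$, let $\tau^{\eps}$ consist of these four tasks.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
 & Level & $T_i$ & $D_i$ & $D_i^L$ & $C_i^L$ & $C_i^H$ \\
\hline\hline
$\tau_1$ & $HC$ & $100$ & $27 - \eps$ & $27 - \eps$ & $1$ & $3$ \\
$\tau_2$ & $HC$ & $20$ & $8$ & $5$ & $1$ & $2 - 2\eps$ \\
$\tau_3$ & $HC$ & $100$ & $5$ & $2$ & $\eps$ & $3$ \\
$\tau_4$ & $LC$ & $100$ & $26$ & $26$ & $19$ & $19$ \\
\hline
\end{tabular}
\end{center}

\begin{theorem}
\label{thm:counter}
The system $\tau^{\eps}$ is $LC$-schedulable and satisfies~\eqref{eq:published} for all real $0 \le t_1 < t_2$, but it is not $HC$-schedulable. Hence Theorem~2 of~\cite{Eas13} is false for every choice of $t_{MAX}$, and the constant $2$ in Corollary~\ref{cor:published} cannot be lowered.
\end{theorem}
\begin{IEEEproof}
\emph{A deadline is missed.} Release $\tau_1$, $\tau_2$ and $\tau_4$ at time $0$, then $\tau_2$ at $20$ and $\tau_3$ at $21$. Let the jobs of $\tau_1$ and $\tau_3$ need $3$ units each, and the others their $LC$ WCETs. EDF runs $\tau_2$ in $[0,1)$ and $\tau_4$ in $[1,20)$. It runs $\tau_2$ again in $[20,21)$, as this job has tightened deadline $25$. The job of $\tau_3$ has tightened deadline $23$ and real deadline $26$, so it runs in $[21,24)$, causing the switch at $21 + \eps$. Only then does $\tau_1$ run, and it finishes at $27 > D_1$. No ties occur.

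\emph{The system is $LC$-schedulable.} The sum $\sum \dbf_i^L(t)$ is $0$ on $[0,2)$ and $\eps$ on $[2,5)$. It is at most $2 + \eps$ on $[5,26)$ and at most $22 + \eps$ on $[26,45)$. For $t \ge 45$ it is at most $0.26\,t + 22 \le t$. So Proposition~\ref{prop:lc} applies.

\emph{Inequality~\eqref{eq:published} holds.} If $\ell \ge 8$, then $Q \le 8 \lceil \ell/20 \rceil \le \ell$ by~\eqref{eq:easy}. If $t_2 < 8$, only $\tau_3$ can contribute to $Q$. It contributes at most $3$, and only when $\ell > G_3 = 3$, so again $Q \le \ell$.

Now let $\ell < 8 \le t_2$. Then $n_1(\ell) = n_2(\ell) = 0$, and $n_3(\ell) + c_3 \le 1$ if $\tau_3 \in \B$. We bound $A + \sum_{\B} w_i$ by charging $\dbf_i^L(t_2)$ to each task in $\A$ and $w_i$ to each task in $\B$. For $t_2 < 45$ the charges are as follows.
\begin{itemize}
\item $\tau_1 \in \B$ is charged $1$ if $t_2 < 27 - \eps$, and $3$ otherwise.
\item If $\ell \le 3$, then $\tau_2, \tau_3 \in \A$ are charged at most $2 + \eps$ together. If $\ell > 3$, both are in $\B$, with $w_2 = n_2(t_2) + 1 - 2\eps$ and $w_3 \le 3 + \eps$.
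\item $\tau_4 \in \A$ is charged $0$ if $t_2 < 26$, and $19$ otherwise.
\end{itemize}
This yields the following upper bounds, and each total is at most $t_2$.
\begin{center}
\begin{tabular}{|c||c|c|c||c|}
\hline
$t_2$ & $\tau_1$ & $\tau_2$ and $\tau_3$ & $\tau_4$ & Total \\
\hline\hline
$[8, 26)$ & $1$ & $5 - \eps$ & $0$ & $6 - \eps$ \\
$[26, 27 - \eps)$ & $1$ & $5 - \eps$ & $19$ & $25 - \eps$ \\
$[27 - \eps, 28)$ & $3$ & $5 - \eps$ & $19$ & $27 - \eps$ \\
$[28, 45)$ & $3$ & $6 - \eps$ & $19$ & $28 - \eps$ \\
\hline
\end{tabular}
\end{center}
For $t_2 \ge 45$, each task is charged at most $t_2 C_i^L/T_i + C_i^H$, with an extra $\eps$ for $\tau_3$. The total is at most $0.26\,t_2 + 27 \le t_2$.

Finally, every $HC$ task of $\tau^{\eps}$ has $C_i^H \ge (2 - 2\eps) C_i^L$, and $\eps$ can be arbitrarily small.
\end{IEEEproof}

At $t_1 = 21$ and $t_2 = 27 - \eps$, task $\tau_2$ has executed for $u_2 = 2$ units, whereas the published test charges it $w_2 = 2 - 2\eps$. The corrected test rejects the system at this pair. All formulas scale with the unit of time, so taking $\eps = 1/N$ for an integer $N \ge 3$ and multiplying all times by $N$ gives counterexamples in integer time. These concern the test with given tightened deadlines. We do not claim that the deadline search heuristic of~\cite{Eas13} would select these particular deadlines.

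\section{Conclusions}
\label{sec:conclusions}

For $LC$-schedulable dual-criticality systems with constrained deadlines, the corrected collective demand test follows from one choice of interval and one count of jobs. The published inequality is unsafe in general. It is safe, over the horizon~\eqref{eq:tmax}, when every task with a tightened deadline has $C_i^H \ge 2C_i^L$. Replacing $w_i$ by $\max \{ u_i, w_i \}$ removes this restriction, while preserving the cost per pair and strict dominance over the test of Ekberg and Yi. Our argument uses $D_i \le T_i$ in Lemma~\ref{lem:count}, and we have not extended it to arbitrary deadlines or to more criticality levels.

\end{document}
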